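# When One Transition Variable Suffices: Local and Global Power of Pairwise Linearity Tests

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Smooth transition tests with one transition variable, like generalized spectral tests, check the residual against one lag at a time. They are therefore regarded as blind to some interactions among lags. We show that autoregressive dynamics can remove this blindness when all delays are searched. Take iid errors with a positive, analytic, rapidly decreasing density, finite Fisher information and a zero-free characteristic function. For almost every stable VAR($p$), the lags of any single series then give nontrivial root-$n$ local power against *every* polynomially bounded nonlinearity in the regressors. For Gaussian errors we find the exact condition, which for distinct roots is a non-resonance condition, and we show that no finite set of delays suffices. Our main result concerns fixed alternatives. Suppose a Markov autoregression is linear, stable and non-resonant outside a bounded set, and its errors are Gaussian plus bounded. Then the pairwise martingale difference property of the residual is *equivalent* to the martingale difference property, whatever the size and form of the nonlinearity inside that set. Counterexamples show that neither non-resonance nor the restrictions on the errors can simply be dropped.

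---

# 1 INTRODUCTION

## 1.1 Pairwise Methodologies

Applied work on Smooth Transition Autoregressions (STAR) mostly uses the model

$$(1)\qquad y_t=\phi'\tilde z_{t-1}+\beta'\tilde z_{t-1}F(s_{t-d},\gamma,c)+\varepsilon_t ,$$

where $\tilde z_{t-1}$ holds a constant and the lagged data, and

$$\text{exponential: } F(s,\gamma,c)=e^{-\gamma(s-c)^2},\qquad \text{logistic: } F(s,\gamma,c)=[1+e^{-\gamma(s-c)}]^{-1}.$$

The transition variable $s_{t-d}$ is a single lag of a single series, and the delay $d$ is found by search. See LUUKKONEN *et al.* [1988], TERASVIRTA [1994] and HANSEN [1996].

Let $e_t$ be the residual from the best linear predictor of $y_t$ given $\tilde z_{t-1}$, and let $\mathfrak F_{t-1}$ be the observed past. Linearity means

$$(2)\qquad E[e_t\mid\mathfrak F_{t-1}]=0 .$$

A test based on (1) is guaranteed to detect violations of the weaker, *pairwise* restriction

$$(3)\qquad E[e_t\mid s_{t-d}]=0,\qquad d=1,2,\dots$$

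The gap between (2) and (3) has shaped two literatures. BIERENS [1990], DE JONG [1996] and STINCHCOMBE and WHITE [1998] avoid it by using weights that depend jointly on all regressors. HILL [2008] brings that approach to STAR models, arguing that consistency requires every regressor to enter $F$. The price is a nuisance parameter whose dimension grows with the model.

The generalized spectral tests of HONG [1999], HONG and LEE [2005], ESCANCIANO [2006] and ESCANCIANO and VELASCO [2006] accept the gap. Their consistency theorems assume that some pairwise restriction fails. This is still so in TAO, JIANG and SHAO [2026: Corollary 3.1], who note that joint dependence on the past can escape such tests. We know of no result showing that (3) implies (2) in a nonparametric class of autoregressions with unrestricted interactions among several lags.

## 1.2 New Results

We prove results of this kind. In an autoregression, an old observation $s_{t-d}$ carries information about one linear combination of the current regressors, and that combination changes with $d$. Delays *beyond* the order of the model therefore do the work of a multivariate nuisance parameter.

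Our main contribution is Theorem 3. It covers Markov systems with Gaussian plus bounded errors that are linear, stable and non-resonant outside a bounded set. The set may be arbitrarily large, and inside it the conditional mean may be any bounded measurable function. In this class (3) is equivalent to (2).

Our second contribution concerns local power. For each error law satisfying Assumption B below, and almost every stable linear null, a pairwise test has nontrivial root-$n$ power in every polynomially bounded nonlinear direction. The exceptional set of nulls does not depend on the direction.

Third, for Gaussian errors we determine that exceptional set exactly. We also show that stopping the search at any fixed delay, such as the customary $d\le p$, always leaves directions with trivial local power.

The closest earlier ideas come from other subjects. Ridge functions are fundamental if and only if no nonzero homogeneous polynomial vanishes on their directions (VOSTRECOV and KREINES [1961]; LIN and PINKUS [1993]). The same condition appears in the sharp Cramér–Wold theorem of CUESTA-ALBERTOS *et al.* [2007]. ZENG *et al.* [2016] apply it to the directions generated by a deterministic linear system, and there is an evident analogy with TAKENS [1981]. Our Gaussian criterion adapts this idea.

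The other results need different arguments. With non-Gaussian errors the relevant conditional expectations are no longer ridge functions. Under a fixed alternative the law of the regressors also depends on the unknown nonlinearity. We recover the moments of the linear system from those of the nonlinear one by continuing an exponential STAR moment to complex values of the scale $\gamma$.

The results have limitations. The nonlinearity may involve only the lags of a linear part with nonsingular companion matrix, so white noise and overfitted orders are excluded. Heavy-tailed errors are not covered. For fixed nonlinearities with unbounded support, including (1) itself, we prove consistency only for all small amplitudes or, if the nonlinearity is bounded, for all but isolated amplitudes. Finally, the results are qualitative: power that comes from long delays can be small.

Sections 2 and 3 give the framework and the test. Section 4 contains the moment theorems, Section 5 the test theory and Section 6 the counterexamples. Proofs are in the appendices.

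For a multi-index $\alpha$, write $|\alpha|=\sum_i\alpha_i$ and $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. All functions are measurable, and "affine" and "zero" are meant Lebesgue almost everywhere. The constant $C$ may change from line to line.

# 2 STARX FRAMEWORK

## 2.1 The Model

Let $W_t=(y_t,x_t')'\in\mathbb R^k$ and

$$z_t=(W_t',\dots,W_{t-p+1}')'\in\mathbb R^N,\qquad N=pk\ge2,\qquad \tilde z_t=(1,z_t')',\qquad \mathfrak F_t=\sigma(W_r:r\le t).$$

The transition variable $s_t=\iota'z_t$ is any one fixed coordinate of $W_t$. We study stationary solutions of

$$(4)\qquad W_t=\sum_{j=1}^p\Phi_jW_{t-j}+u_t,\qquad\text{equivalently}\qquad z_t=Az_{t-1}+Bu_t ,$$

where $A$ is the companion matrix and $B=(I_k,0,\dots,0)'$. Throughout, $\Phi=(\Phi_1,\dots,\Phi_p)$ is *stable*: the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A$ lie inside the unit circle. The mean of $u_t$ absorbs any intercept. We call (4) a *linear system* if the $u_t$ are iid.

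**Assumption A** $\{W_t\}$ is strictly stationary and ergodic, $E|W_t|^4<\infty$, and $E[\tilde z_t\tilde z_t']$ is nonsingular.

**Assumption B** The $u_t$ are iid with density $f$, and:

1. $f>0$, and $f$ extends holomorphically to a tube $\{|\operatorname{Im}u|<\delta\}$ on which $f(u)=O((1+|u|)^{-m})$ for every $m$;
2. the characteristic function of $f$ has no real zeros;
3. $\int|\nabla f|^2/f<\infty$.

Examples are nonsingular normal laws, finite mixtures of them with a common mean, and independent logistic coordinates.

**Assumption C** $u_t=b_t+\eta_t$. The vector $\eta_t\sim N(0,\Omega)$, with $\Omega>0$, is independent of $b_t$ and the past. Given the past, $b_t$ has law $Q(\cdot\mid z_{t-1})$. All these laws are supported in one bounded set. There are a bounded set $K$ and a law $Q_0$ such that $Q(\cdot\mid z)=Q_0$ for $z\notin K$.

Assumption C covers $y_t=m(z_{t-1})+\eta_t$ for every locally bounded $m$ that agrees with a stable affine function outside a bounded set. Random $b_t$ also allows skewed or multimodal errors, and heteroscedasticity on $K$. Each of B.1 and C implies Assumption A (see Appendix A).

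## 2.2 Resonance

Given $\Omega>0$, let $z_t^G$ be the linear system (4) with $N(0,\Omega)$ errors. Put

$$s_t^G=\iota'z^G_t,\qquad \Sigma=\operatorname{Var}(z_t^G),\qquad v=\Sigma\iota .$$

Then $\operatorname{Cov}(z^G_{t-1},s^G_{t-d})=A^{d-1}v$.

**Definition** The system is *non-resonant* if

- **(R1)** $\lambda^\alpha\ne\lambda^\beta$ whenever $\alpha\neq\beta$ and $|\alpha|=|\beta|$;
- **(R2)** $v,Av,\dots,A^{N-1}v$ span $\mathbb R^N$.

Condition (R1) forces the eigenvalues to be distinct and nonzero. Condition (R2) is automatic when $k=1$, since the vectors are then the columns of $\Sigma$. For every $\Omega$, almost every stable $\Phi$ is non-resonant (see Appendix A).

## 2.3 Examples

**AR(2):** A scalar AR(2) with distinct roots is resonant exactly when $\phi_2=0$ or $\lambda_1/\lambda_2$ is a root of unity.

**A hidden interaction:** Let $y_t$ be a centered Gaussian AR(2) with unit variance and autocorrelations $r_j$. Put

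$$\psi(z_{t-1})=(y_{t-1}-r_1y_{t-2})(y_{t-2}-r_1y_{t-1})+r_1(1-r_1^2).$$

Then $E[\psi\mid y_{t-1}]=E[\psi\mid y_{t-2}]=0$, but

$$E[\psi\mid y_{t-3}]=\phi_2\,r_1(1-r_2)(1-r_1^2)\,(y_{t-3}^2-1).$$

Whenever $\phi_1\phi_2\ne0$, the third lag exposes an interaction between the first two.

# 3 PAIRWISE SCORE TEST

Let $F$ be exponential or logistic. Let $\theta=(\gamma,c)$ range over a compact rectangle $\Theta\subset(0,\infty)\times\mathbb R$ with nonempty interior. Take $w_t=\tilde z_{t-1}$ for a STAR test, or $w_t=1$ for a neural network test, and put

$$G_t(d,\theta)=w_tF(s_{t-d},\theta).$$

We regard $G_t$ as an element of the Hilbert space $\mathbb H$ with norm

$$\|g\|^2=\sum_{d\ge1}d^{-2}\int_\Theta|g(d,\theta)|^2\,d\theta .$$

The sample is $W_{1-p},\dots,W_n$. Let $\hat e_t$ and $\hat g_t(d,\theta)$ be the least squares residuals of $y_t$ and $G_t(d,\theta)1\{d\le t\}$ on $\tilde z_{t-1}$. Let $g_t$ be the population residual of $G_t$. Define

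$$T_n=\Big\|n^{-1/2}\sum_{t=1}^n\hat e_t\hat g_t\Big\|^2,\qquad T_n^*=\Big\|n^{-1/2}\sum_{t=1}^n\epsilon^*_t\hat e_t\hat g_t\Big\|^2,$$

where the $\epsilon_t^*$ are iid standard normal and independent of the data. At level $\alpha_0\in(0,1)$, the test rejects when $T_n$ exceeds the conditional $(1-\alpha_0)$-quantile of $T_n^*$.

The construction is standard. It combines the aggregation over lags of ESCANCIANO [2006] with the multipliers of HANSEN [1996]. For each delay the nuisance parameter is two-dimensional, whatever $p$ and $k$ are.

# 4 PAIRWISE CONDITIONAL MOMENTS

## 4.1 Linear Systems

We say that a linear system has *revealing delays* if the only polynomially bounded $\psi$ with $E[\psi(z_{t-1})\mid s_{t-d}]=0$ for all $d\ge1$ is $\psi=0$.

**THEOREM 1** *Let $f$ satisfy Assumptions B.1 and B.2. For Lebesgue almost every stable $\Phi$, the linear system has revealing delays. This remains true if any finite number of delays is discarded.*

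*Remark:* The order of the quantifiers matters. In the lemmas of BIERENS [1990] and HILL [2008], the null set of bad nuisance parameters changes with the alternative. Here one null set serves for all $\psi$.

**THEOREM 2** *Consider a stable linear system with nonsingular Gaussian errors.*

*i. It has revealing delays if and only if no nonzero homogeneous polynomial vanishes on $\{A^dv:d\ge0\}$. When it does not, there is a non-affine polynomial $\psi$ such that, for all $d\geq1$,*

$$(5)\qquad E[\psi(z_{t-1})\tilde z_{t-1}\mid s_{t-d}]=0 .$$

*ii. If the eigenvalues of $A$ are distinct, delays are revealing if and only if the system is non-resonant. If $A$ is singular, they are not revealing.*

*iii. For every finite $D$, some non-affine polynomial satisfies (5) for all $d\le D$.*

*iv. In a non-resonant system, every nonzero polynomial $\psi$ of degree $m$ has $E[\psi(z_{t-1})\mid s_{t-d}]\ne0$ for some $d\le\binom{N+m-1}{m}$. This bound is sharp.*

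## 4.2 Nonlinear Systems

In the next theorem, expectations are taken under the nonlinear process itself.

**THEOREM 3** *Let Assumption C hold, with a stable and non-resonant linear part. Let $\psi$ be the sum of an affine function and a bounded function with bounded support. If*

$$E[\psi(z_{t-1})\mid s_{t-d}]=0\quad\text{for all sufficiently large } d,$$

*then $\psi=0$. In particular, (2) and (3) are equivalent for this process.*

*Remark 1:* The nonlinearity need not be small, smooth or additive. It may involve all lags of all $k$ series, although only one series serves as the transition variable.

*Remark 2:* The theorem concerns population moments. It therefore applies to any test that is consistent against violations of (3), including generalized spectral tests under their own regularity conditions.

# 5 TEST THEORY

## 5.1 Limit Distributions

A *local alternative in direction $\Delta$* follows a stationary linear system for $t\le0$. For $1\le t\le n$, the term $n^{-1/2}\Delta(z_{t-1})$ is added to the equation for $y_t$. Let $Z$ be a centered Gaussian element of $\mathbb H$ with covariance $E[e_t^2g_t\otimes g_t]$, and let $c_0$ be the $(1-\alpha_0)$-quantile of $\|Z\|^2$.

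**THEOREM 4**

*i. Under Assumption A and (2), if $Z$ is not identically zero, the rejection probability tends to $\alpha_0$.*

*ii. Under Assumption A, if (3) fails for some $d$, the rejection probability tends to one.*

*iii. Let Assumptions B.1 and B.3 hold and let $\Delta$ be polynomially bounded. Under the local alternative, the rejection probability tends to*

$$P(\|Z+m_\Delta\|^2>c_0),\qquad m_\Delta=E[\psi(z_{t-1})G_t],$$

*where $\psi$ is the population least squares residual of $\Delta$ on $\tilde z_{t-1}$. The limit exceeds $\alpha_0$ if and only if $m_\Delta\ne0$.*

## 5.2 Power

**THEOREM 5**

*i. Under Assumption C with a stable and non-resonant linear part, the test is consistent against every violation of (2).*

*ii. Under Assumption B, for almost every stable $\Phi$, the limiting local power exceeds $\alpha_0$ in every polynomially bounded non-affine direction. With Gaussian errors and distinct eigenvalues, this holds if and only if the system is non-resonant.*

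*iii. Take a linear system that satisfies B.1 and has revealing delays. Add the fixed term $\kappa\Delta(z_{t-1})$ to the equation for $y_t$, with $\Delta$ non-affine. If $\Delta$ is bounded, the test is consistent for every $\kappa$ outside a set with no accumulation point in $\mathbb R$. If $|\Delta(z)|\le C(1+|z|)$, it is consistent for all sufficiently small $\kappa\ne0$.*

*Remark:* The bounded case of (iii) includes logistic neural networks and the exponential STAR model of HILL [2008] with all scales positive. The linear growth case includes logistic STAR and threshold models.

# 6 UNDETECTABLE ALTERNATIVES

Without restrictions on the process, the usual objection to pairwise tests is correct.

**THEOREM 6** *Let $k=1$.*

*i. For every $p\ge2$ and every stable $\phi$, there is a stationary ergodic Markov process of order $p$, with best linear predictor $\phi'z_{t-1}$, that violates (2) although*

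$$E[e_t\tilde z_{t-1}\mid y_{t-d}]=0\quad\text{for all }d\ge1 .$$

*Moreover, there is a density satisfying B.1 for which no stable $\phi$ gives revealing delays.*

*ii. There is a process satisfying Assumption C, with $p=2$ and the resonant coefficient $\phi=0$, for which (3) holds and (2) fails.*

# 7 CONCLUSION

Whether one transition variable can reveal a joint nonlinearity depends on the dynamics of the regressors. Under Assumption B, it reveals every polynomially bounded local departure from almost every stable autoregression. Under Assumption C and non-resonance, it reveals every fixed departure. Both conclusions use delays beyond the order of the model. We do not know whether Theorem 3 extends to all smooth bounded nonlinearities, or whether Theorem 1 extends to heavy-tailed errors.

## References

- AVRAM F., TAQQU M.S. (1987). – « Noncentral Limit Theorems and Appell Polynomials », *Annals of Probability*, 15, p. 767-775.
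- BIERENS H.J. (1990). – « A Consistent Conditional Moment Test of Functional Form », *Econometrica*, 58, p. 1443-1458.
- CUESTA-ALBERTOS J.A., FRAIMAN R., RANSFORD T. (2007). – « A Sharp Form of the Cramér–Wold Theorem », *Journal of Theoretical Probability*, 20, p. 201-209.
- DE JONG R. (1996). – « The Bierens Test under Data Dependence », *Journal of Econometrics*, 72, p. 1-32.
- ESCANCIANO J.C. (2006). – « Goodness-of-Fit Tests for Linear and Nonlinear Time Series Models », *Journal of the American Statistical Association*, 101, p. 531-541.
- ESCANCIANO J.C., VELASCO C. (2006). – « Generalized Spectral Tests for the Martingale Difference Hypothesis », *Journal of Econometrics*, 134, p. 151-185.
- HANSEN B. (1996). – « Inference When a Nuisance Parameter Is Not Identified Under the Null Hypothesis », *Econometrica*, 64, p. 413-430.
- HILL J.B. (2008). – « Consistent and Non-Degenerate Model Specification Tests Against Smooth Transition and Neural Network Alternatives », *Annales d'Économie et de Statistique*, 90.
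- HONG Y. (1999). – « Hypothesis Testing in Time Series via the Empirical Characteristic Function: A Generalized Spectral Density Approach », *Journal of the American Statistical Association*, 94, p. 1201-1220.
- HONG Y., LEE Y.-J. (2005). – « Generalized Spectral Tests for Conditional Mean Models in Time Series with Conditional Heteroscedasticity of Unknown Form », *Review of Economic Studies*, 72, p. 499-541.
- KATO T. (1966). – *Perturbation Theory for Linear Operators*, Springer.
- LECH C. (1953). – « A Note on Recurring Series », *Arkiv för Matematik*, 2, p. 417-421.
- LIN V.Y., PINKUS A. (1993). – « Fundamentality of Ridge Functions », *Journal of Approximation Theory*, 75, p. 295-311.
- LUUKKONEN R., SAIKKONEN P., TERASVIRTA T. (1988). – « Testing Linearity against Smooth Transition Autoregressive Models », *Biometrika*, 75, p. 491-499.
- MEYN S.P., TWEEDIE R.L. (1993). – *Markov Chains and Stochastic Stability*, Springer.
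- STINCHCOMBE M.B., WHITE H. (1998). – « Consistent Specification Testing with Nuisance Parameters Present Only Under the Alternative », *Econometric Theory*, 14, p. 295-325.
- SWENSEN A.R. (1985). – « The Asymptotic Distribution of the Likelihood Ratio for Autoregressive Time Series with a Regression Trend », *Journal of Multivariate Analysis*, 16, p. 54-70.
- TAKENS F. (1981). – « Detecting Strange Attractors in Turbulence », *Lecture Notes in Mathematics*, 898, p. 366-381.
- TAO Y., JIANG F., SHAO X. (2026). – « Generalized Spectral Testing with Sample Splitting », arXiv:2605.29315.
- TERASVIRTA T. (1994). – « Specification, Estimation, and Evaluation of Smooth Transition Autoregressive Models », *Journal of the American Statistical Association*, 89, p. 208-218.
- VAN DER VAART A.W., WELLNER J.A. (1996). – *Weak Convergence and Empirical Processes*, Springer.
- VOSTRECOV B.A., KREINES M.A. (1961). – « Approximation of Continuous Functions by Superpositions of Plane Waves », *Soviet Mathematics Doklady*, 2, p. 1326-1329.
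- ZENG S., WALDHERR S., EBENBAUER C., ALLGÖWER F. (2016). – « Ensemble Observability of Linear Systems », *IEEE Transactions on Automatic Control*, 61, p. 1452-1465.

## Appendix A: Ergodicity and Genericity

**Ergodicity.** Choose a norm $|\cdot|_*$ in which $A$ is a strict contraction. Let $V(x)=1+|x|_*^4$, and let $L_V$ be the space of functions $g$ with finite norm $\sup|g|/V$.

In every model used above, the density of $u_t$ given $z_{t-1}=x$ is bounded away from zero for $(u,x)$ in compact sets. Its conditional $L_4$ norm is bounded or, in the last case of Theorem 5.iii, at most $C+C|\kappa||x|$ with $\kappa$ small. Hence the chain $z_t$ is irreducible and aperiodic, compact sets are small, and its transition operator satisfies $PV\le\rho_1V+C$ with $\rho_1<1$.

By MEYN and TWEEDIE [1993: Theorem 16.0.1], there is a unique stationary law $\pi$, and $P^j$ converges geometrically to $g\mapsto\pi(g)$ in operator norm on $L_V$. Also $\pi(V)\le C/(1-\rho_1)$, and $\pi$ has a positive density. Assumption A follows.

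**Genericity.** For any $\alpha\ne\beta$, the product of $\lambda^\alpha-\lambda^\beta$ over all orderings of the eigenvalues is a polynomial in $\Phi$. It is nonzero, because diagonal systems can have arbitrary real eigenvalues. So for almost every $\Phi$, *all* the numbers $\lambda^\alpha$ are distinct.

The determinant of $(v,\dots,A^{N-1}v)$ is rational in $\Phi$, so for (R2) one example suffices. Change coordinates in $\mathbb R^k$, keeping $s_t$, so that $\Omega$ is diagonal. Take $W_{i,t}=\frac12W_{i+1,t-p}+u_{i,t}$, with $i$ read modulo $k$. Then $A$ is a weighted cyclic permutation of all $N$ coordinates and $\Sigma$ is diagonal. Thus $v$ lies on a coordinate axis and (R2) holds.

## Appendix B: Proofs of Main Results

By stationarity we work with $E[\psi(z_d)\mid s_0]$ for $d\ge0$, which corresponds to delay $d+1$.

When the eigenvalues are distinct, let $\zeta_1,\dots,\zeta_N$ be a basis of complex linear forms with $\zeta_i(Ax)=\lambda_i\zeta_i(x)$. Let $\rho=\max|\lambda_i|$, so that $|A^d|\le C\rho^d$. Condition (R2) then says that every $\zeta_i(v)$ is nonzero.

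For a linear system, put

$$h(x)=E\psi(x+z_0),$$

and write its Taylor series at zero as $\sum_\alpha h_\alpha\zeta(x)^\alpha$. The map $\psi\mapsto h$ preserves the leading part of a polynomial, so it is a bijection on polynomials. Define the Appell polynomials $\mathcal A_\alpha$ (cf. AVRAM and TAQQU [1987]) and their projections by

$$E\mathcal A_\alpha(x+z_0)=\zeta(x)^\alpha,\qquad \Gamma_\alpha=E[\mathcal A_\alpha(z_0)\mid s_0].$$

**Proof of Theorem 1.** For almost every $\Phi$, all $\lambda^\alpha$ are distinct (Appendix A) and no $\Gamma_\alpha$ is zero (Lemma C.3). Fix such a $\Phi$. If $E[\psi(z_d)\mid s_0]=0$ for all large $d$, Lemma C.2 gives $h_\alpha=0$ for every $\alpha$. Since $h$ is analytic, $h\equiv0$.

The density of $z_0$ is a Schwartz function. Its Fourier transform is the absolutely convergent product $\prod_{j\ge0}\hat f(B'A'^j\xi)$, which has no zeros by B.2. Taking Fourier transforms in $h\equiv0$ shows that the tempered distribution $\hat\psi$ vanishes. ∎

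**Proof of Theorem 2.** We may take the mean to be zero. The function $h$ is entire, and $h\equiv0$ implies $\psi=0$ as above. Let $h_{[m]}$ be its homogeneous part of degree $m$. Exponential tilting gives

$$(6)\qquad E[\psi(z_d)e^{\tau s_0+\xi'z_d}]=E[e^{\tau s_0+\xi'z_d}]\;h(\tau A^dv+\Sigma\xi).$$

Setting $\xi=0$ and using uniqueness of Laplace transforms,

$$(7)\qquad E[\psi(z_d)\mid s_0]=0\iff h_{[m]}(A^dv)=0\ \text{ for every } m .$$

*i.* Sufficiency follows from (7). Conversely, suppose a nonzero homogeneous polynomial $q$ vanishes at all $A^dv$. Taking its real or imaginary part, we may assume $q$ is real. Let $\psi$ be the polynomial with $h=q^2$, which has degree at least two. Both $h$ and $\nabla h$ vanish on each line $\mathbb RA^dv$. Evaluating (6) and its $\xi$-gradient at $\xi=0$ gives (5).

*ii.* For distinct eigenvalues,

$$(8)\qquad \sum_{|\alpha|=m}q_\alpha\zeta(A^dv)^\alpha=\sum_{|\alpha|=m}q_\alpha\zeta(v)^\alpha(\lambda^\alpha)^d .$$

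Under non-resonance, Vandermonde's determinant shows that (8) vanishes at $\binom{N+m-1}{m}$ consecutive values of $d$ only if all $q_\alpha$ are zero.

If (R2) fails, some $\zeta_i$ vanishes on the orbit $\{A^dv\}$. If (R2) holds and (R1) fails for $\alpha,\beta$, then $\zeta^\alpha/\zeta(v)^\alpha-\zeta^\beta/\zeta(v)^\beta$ vanishes on it. If $A$ is singular, multiply a nonzero linear form vanishing on the range of $A$ by one vanishing at $v$.

*iii.* Apply the construction in (i) to a product of $D$ nonzero linear forms, vanishing respectively at $v,\dots,A^{D-1}v$.

*iv.* Here $h_{[m]}\ne0$, so the bound follows from (7) and (8). Homogeneous polynomials of degree $m$ form a space of dimension $\binom{N+m-1}{m}$. Any smaller number of points are therefore zeros of a nonzero member, which we take as $h$. ∎

**Proof of Theorem 3.** Let $z_t^G=\sum_{j\ge0}A^jB\eta_{t-j}$ and $\sigma^2=\operatorname{Var}(s_0^G)$. Since the $b_t$ are bounded,

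$$(9)\qquad |z_t-z_t^G|\le C .$$

**Step 1: The affine part vanishes.** Write $\psi(x)=l_0+l'x+\psi_0(x)$, where $\psi_0$ is bounded with bounded support. Fix a large $d$ and put $x_d=A^dv/\sigma^2\neq0$. Then $z_d^G-x_ds_0^G$ is Gaussian and independent of $s_0^G$.

By (9) and Gaussian tail bounds, for each $\epsilon>0$ there is $\delta>0$ such that, for large $L$,

$$P(s_0>L)\ge e^{-L^2/(2\sigma^2)-CL},$$

$$E\big[(1+|z_d|)\,1\{s_0>L,\ |z_d/L-x_d|>\epsilon\}\big]\le e^{-L^2/(2\sigma^2)-\delta L^2}.$$

So, conditionally on $s_0>L$, we have $z_d/L\to x_d$ in mean as $L\to\infty$.

Dividing $E[\psi(z_d)\mid s_0>L]=0$ by $L$ gives $l'A^dv=0$. This holds for all large $d$, so $l=0$ by (R2) and invertibility of $A$. Since $x_d\ne0$, also $E[\psi_0(z_d)\mid s_0>L]\to0$, and hence $l_0=0$. Thus $\psi=\psi_0$.

**Step 2: A variance gap.** Let

$$V_d=\operatorname{Var}(s_0^G\mid z_d^G)=\sigma^2-v'A'^d\Sigma^{-1}A^dv .$$

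By the Markov property $V_d$ is nondecreasing, with $V_0=0$ and $V_d\to\sigma^2$. The increments $V_d-V_{d-1}$ are therefore a nonzero linear combination of the sequences $(\lambda^\alpha)^d$ with $|\alpha|=2$. By (R1), no ratio of two distinct such bases is a root of unity.

The Skolem–Mahler–Lech theorem (LECH [1953]) states that a sequence of this kind has only finitely many zeros. So $V_{d-1}<V_d$ for all large $d$. Fix such a $d\ge p$ for which $E[\psi(z_d)\mid s_0]=0$. Put $a_\infty=1/(2V_d)$, and choose $a^*>a_\infty$ with $2a^*V_{d-1}<1$.

**Step 3: Replacing the dynamics after time zero.** Let $P$ and $\pi$ be the transition operator and stationary law of $z_t$. Let $P_0$ and $\pi_0$ be those of the linear system in which the $b_t$ are iid $Q_0$. For a finite signed measure $\mu$ on $\mathbb R^N$, define a signed measure $[\mu]$ on $\mathbb R$ by

$$\int g\,d[\mu]=\int g(\iota'x)\,P_0^d\psi(x)\,\mu(dx).$$

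We will show that $[\pi_0]=0$.

By telescoping,

$$P^d\psi-P_0^d\psi=\sum_{r=0}^{d-1}P_0^r(P-P_0)P^{d-1-r}\psi .$$

Each function $(P-P_0)P^{d-1-r}\psi$ is bounded and vanishes outside $K$. By hypothesis, $\int g(\iota'x)P^d\psi\,d\pi=0$ for every bounded $g$. Consequently

$$\int e^{a^*s^2}\,d|[\pi]|\le C\sum_{r<d}\int e^{a^*(\iota'x)^2}P_0^r1_K(x)\,\pi(dx).$$

The bound (9) still holds if the process switches from $P$ to $P_0$ after time zero. The $r$th integral is thus at most

$$E\big[e^{a^*(|s_0^G|+C)^2}1\{|z_r^G|\le C\}\big].$$

On the indicated event, the conditional law of $s_0^G$ given $z_r^G$ is normal with bounded mean and variance $V_r\le V_{d-1}$. Since $2a^*V_{d-1}<1$,

$$(10)\qquad \int e^{a^*s^2}\,d|[\pi]|<\infty .$$

**Step 4: Expanding the stationary law.** Put $\nu=\pi(P-P_0)$. Iterating $\pi=\pi P_0+\nu$ gives

$$\pi=\pi P_0^J+\sum_{j<J}\nu P_0^j .$$

Now $\pi P_0^J\to\pi_0$ weakly, and $P_0^d\psi$ is bounded and continuous because $d\geq p$. Hence, when tested against bounded continuous functions,

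$$(11)\qquad [\pi]=[\pi_0]+\sum_{j\ge0}[\nu P_0^j].$$

The $j$th term compares two paths started at time $-j-1$ from a point $x\in K$, and integrates over $\pi(dx)$. One path takes its first step with $P$ and the other with $P_0$. Both use $P_0$ afterwards.

On the two paths, $(s_0,z_d)$ equals a $N(0,\Xi_j)$ vector plus an independent shift, $\omega$ or $\omega'$ respectively. Here $\Xi_j$ is the covariance generated by $\eta_{-j},\dots,\eta_d$. The shifts are bounded uniformly in $j$ and $x$. Only $b_{-j}$ differs between the paths, so they can be coupled with $|\omega-\omega'|\le C\rho^j$.

Because $d\ge p$, the matrix $\Xi_0$ is positive definite. Also $\Xi_j$ increases to $\Xi_\infty=\operatorname{Var}(s_0^G,z_d^G)$. Let $\varphi_j$ be the $N(0,\Xi_j)$ density and put $a_j=\frac12(\Xi_j^{-1})_{11}$. Then $a_j\to a_\infty$, and $[\nu P_0^j]$ has density

$$\int_K E\int\psi(z)\{\varphi_j((s,z)-\omega)-\varphi_j((s,z)-\omega')\}\,dz\;\pi(dx)=:e^{-a_js^2}\chi_j(s).$$

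The exponent of $e^{a_js^2}\varphi_j((s,z)-\omega)$ is affine in $s$. Its coefficients and their $\omega$-derivatives are uniformly bounded, because $z$ and $\omega$ range over bounded sets. Therefore $\chi_j$ is entire and, for some $R$,

$$|\chi_j(s)|\le C\rho^je^{R|s|},\qquad s\in\mathbb C .$$

In the same way, $[\pi_0]$ has density $e^{-a_\infty s^2}\chi_\infty(s)$, with $\chi_\infty$ entire and $|\chi_\infty(s)|\le Ce^{R|s|}$.

We claim that $a_j>a_\infty$ for every finite $j$. Let $U=s_0^G-\varpi'z_d^G$ be the stationary regression residual, so $\operatorname{Var}U=V_d>0$. Put $\xi=\iota-A'^d\varpi$. If $\xi$ were zero, $U$ would be independent of $z_0^G$, contradicting $\operatorname{Cov}(U,s_0^G)=V_d$. So $\xi\ne0$.

Split $U=U_j+\xi'A^{j+1}z^G_{-j-1}$, where $U_j$ is the part generated by $\eta_{-j},\dots,\eta_d$. The second term is independent of $U_j$, and it has positive variance since $A$ is invertible. The number $1/(2a_j)$ is the smallest residual variance of the first coordinate on the others under $\Xi_j$. Therefore

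$$1/(2a_j)\le\operatorname{Var}U_j<V_d ,$$

which proves the claim.

By (10), (11) and Lemma C.4, $\chi_\infty=0$. Thus $E[\psi(z_d)\mid s_0]=0$ holds *in the linear system* $P_0$, for every large $d$.

**Step 5: The linear system.** Expectations now refer to $P_0$, whose error density satisfies B.1. For $\mu\ne0$ put $R_\mu=\sum_{\lambda^\alpha=\mu}h_\alpha\mathcal A_\alpha$, a finite sum. Lemma C.2 gives $E[R_\mu(z_0)\mid s_0]=0$.

Suppose some coefficient in this sum is nonzero. By (R1), there is a unique longest $\alpha$ in the sum with $h_\alpha\ne0$. In the linear system, $z_0$ is $z_0^G$ plus an independent bounded vector. Tilting by $e^{\tau s_0}$ shifts $z_0^G$ by $\tau v$ and leaves the other vector bounded. As $\tau\to\infty$,

$$0=\frac{E[R_\mu(z_0)e^{\tau s_0}]}{E[e^{\tau s_0}]}=\tau^{|\alpha|}\{h_\alpha\zeta(v)^\alpha+o(1)\},$$

which contradicts (R2). Hence all $h_\alpha$ vanish and $h\equiv0$. The characteristic function of $z_0$ is nonzero near the origin, so $\hat\psi$ vanishes there. Since $\hat\psi$ is entire, $\psi=0$.

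Finally, under Assumption C we have $E[e_t\mid\mathfrak F_{t-1}]=\psi(z_{t-1})$ for a $\psi$ of the stated form. So (3) implies (2), and the converse is immediate. ∎

**Proof of Theorem 4.** We have $\|G_t\|+\|g_t\|\le C|\tilde z_{t-1}|$. Truncation at $d\le t$ changes $G_t$ by at most $Ct^{-1/2}|\tilde z_{t-1}|$ in norm. By the ergodic theorem the least squares coefficients converge, and

$$n^{-1}\sum_t\|\hat e_t\hat g_t-e_tg_t\|^2\to0\quad\text{a.s.}$$

Hence the conditional covariance of the multiplier sum converges to that of $Z$ in trace norm. The critical value is therefore bounded. If $Z\ne0$ it converges to $c_0$, because $\|Z\|^2$ has a continuous distribution function that is strictly increasing on $(0,\infty)$.

*i.* Under (2), the truncation error is a sum of martingale differences whose normalized second moment tends to zero. Also $n^{-1/2}\sum e_t\tilde z_{t-1}=O_p(1)$. Thus

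$$n^{-1/2}\sum\hat e_t\hat g_t=n^{-1/2}\sum e_t\hat g_t=n^{-1/2}\sum e_tg_t+o_p(1).$$

Finite-dimensional projections of the last sum converge by the central limit theorem for stationary ergodic martingale differences. The second moment of the remaining component does not depend on $n$, and tends to zero as the dimension grows. So the sum converges weakly to $Z$.

*ii.* We have $T_n/n\to\|E[e_tG_t]\|^2$. The first coordinate of $w_t$ is one, so the limit is positive by Lemma C.1 and continuity in $\theta$.

*iii.* Here $Z\ne0$, since $F(s_{t-1},\theta)$ is not affine in $z_{t-1}$. Let $S=-\partial_1f/f$. Under B.1 and B.3 the location family is differentiable in quadratic mean. The log likelihood ratio therefore has the standard expansion (cf. SWENSEN [1985])

$$n^{-1/2}\sum_t\Delta(z_{t-1})S(u_t)-\tfrac12E[\Delta^2]E[S^2]+o_p(1),$$

and it converges jointly with the sum in (i).

Integration by parts gives $E[e_tS(u_t)]=1$. By Le Cam's third lemma (VAN DER VAART and WELLNER [1996: Section 3.10]), the limit under the alternative is $Z$ shifted by

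$$E[\Delta(z_{t-1})g_t]=E[\psi(z_{t-1})G_t]=m_\Delta .$$

By contiguity the critical value still tends to $c_0$.

In an eigenbasis of its covariance, $Z$ has independent centered normal coordinates, possibly degenerate. Shifting a coordinate makes its square stochastically larger, strictly so for a nonzero shift. Since every ball about zero has positive probability under $Z$, the limiting power exceeds $\alpha_0$ exactly when $m_\Delta\neq0$. ∎

**Proof of Theorem 5.** Part (i) follows from Theorems 3 and 4.ii.

For (ii), a non-affine $\Delta$ has $\psi\ne0$. Revealing delays and Lemma C.1 then give $m_\Delta\ne0$. Conversely, a polynomial satisfying (5) for all $d$ is its own residual and has $m_\Delta=0$. Now apply Theorems 1, 2 and 4.iii.

For (iii), let $P_\kappa$ and $\pi_\kappa$ be the transition operator and stationary law. Let $\psi_\kappa$ be the least squares residual of $\Delta$ under $\pi_\kappa$. Then

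$$E_\kappa[e_tF(s_{t-d},\theta)]=\kappa J(\kappa),\qquad J(\kappa)=\int F(\iota'x,\theta)\,P_\kappa^{d-1}\psi_\kappa(x)\,\pi_\kappa(dx).$$

Since delays are revealing, we can fix $(d,\theta)$ with $J(0)\neq0$. By Theorem 4.ii, the test is consistent whenever $\kappa J(\kappa)\neq0$.

Suppose $\Delta$ is bounded. With $\iota_1$ the first unit vector of $\mathbb R^k$,

$$P_\kappa g(x)=\int g(Ax+Bu)\,f(u-\kappa\Delta(x)\iota_1)\,du .$$

By B.1, this is a holomorphic family of bounded operators on $L_V$ for $\kappa$ in a strip about the real axis. For each real $\kappa$, the eigenvalue one is simple and isolated (Appendix A). Its spectral projection is therefore locally holomorphic (KATO [1966: Chapter VII]). So $\pi_\kappa$, $\psi_\kappa$ and $J$ are real analytic in $\kappa$, and the zeros of $J$ cannot accumulate.

Suppose instead that $\Delta$ has linear growth. For small $\kappa$, the fourth moments of $\pi_\kappa$ are uniformly bounded. Because $\nabla f$ is integrable,

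$$\|P_\kappa(x,\cdot)-P_0(x,\cdot)\|_{TV}\le C|\kappa|(1+|x|).$$

For the same reason, $\|P_0^j(x,\cdot)-P_0^j(x',\cdot)\|_{TV}\le C|A^j(x-x')|$ for $j\ge p$. Iterating $\pi_\kappa=\pi_\kappa P_0+\pi_\kappa(P_\kappa-P_0)$ gives

$$\|\pi_\kappa-\pi_0\|_{TV}\le Cj|\kappa|+C|A^j| .$$

Hence the law of every finite stretch of the process converges in total variation as $\kappa\to0$. By uniform integrability, $J(\kappa)\to J(0)\ne0$. ∎

**Proof of Theorem 6.** *i.* Let $f$ be an even positive density whose Fourier transform is smooth and supported in $[-\frac12,\frac12]$. To obtain one, square a suitable even band-limited Schwartz function, normalize, and convolve with a normal density. This $f$ satisfies B.1.

Choose $a\in(0,\frac12]$ with $\int u\sin(au)f(u)\,du\ne0$, and choose $M>5+|\phi_1|$. Put $\psi(z_{t-1})=\cos(3y_{t-1}+My_{t-2})$. Give $u_t=y_t-\phi'z_{t-1}$ the conditional density

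$$f(u)\{1+\kappa\,\psi(z_{t-1})\sin(au)\},\qquad \kappa\in\{0,\tfrac12\}.$$

Then $E[e^{i\tau y_t}\mid\mathfrak F_{t-1}]=0$ whenever $|\tau|\ge1$.

Consider $E\exp\{i\xi'z_0+i\tau y_{-j}\}$ for $j\ge0$, real $\tau$, and $\xi$ within distance one of $\pm(3,M,0,\dots,0)'$. If $j\ge1$, it vanishes on conditioning on $\mathfrak F_{-1}$. The same holds if $j=0$ and $|\xi_1+\tau|\ge1$.

In the remaining case, conditioning on $\mathfrak F_{-1}$ leaves a combination of exponentials in which $y_{-1}$ has frequency

$$\xi_2+(\xi_1+\tau)\phi_1+r,\qquad r\in\{0,\pm3\}.$$

These frequencies exceed one in modulus, so conditioning on $\mathfrak F_{-2}$ gives zero.

The expectation and its $\xi$-gradient thus vanish, which gives (5) for all $d$. For $\kappa=0$, this shows that delays are not revealing. For $\kappa=\frac12$, the conditional mean $E[u_t\mid\mathfrak F_{t-1}]$ is a nonzero multiple of $\psi(z_{t-1})$. By (5), $e_t=u_t$ and the process has the required properties.

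*ii.* Let $\eta_t$ be standard normal. Let $g$ be odd, equal to $1$ on $(0,a)$, to $-1$ on $[a,1)$, and to $0$ on $[1,\infty)$. By continuity, $a\in(0,1)$ can be chosen so that $Eg(1+\eta_t)=0$. Put $X_t=g(y_t)$ and

$$y_t=X_{t-1}X_{t-2}+\eta_t .$$

Given $\mathfrak F_{t-1}$, the variable $X_t\in\{0,\pm1\}$ has mean zero, so it is symmetric. Its conditional variance depends only on $|X_{t-1}X_{t-2}|$. It follows that $E[y_t\mid\mathfrak F_{t-2}]=0$, which handles $d\ge2$.

For bounded $r$, the moment $E[X_{t-2}\,r(y_{t-1})]$ is a multiple of $E[X_{t-2}^2X_{t-3}]$. This is zero by the conditional symmetry of $X_{t-3}$. Hence $E[y_t\mid y_{t-1}]=0$ too. Thus $e_t=y_t$ satisfies (3), while $E[e_t\mid\mathfrak F_{t-1}]=X_{t-1}X_{t-2}$ is not zero. ∎

## Appendix C: Supporting Lemmata

**LEMMA C.1** *Let $E|U|<\infty$, $\gamma>0$, and let $F$ be exponential or logistic. If $E[UF(s,\gamma,c)]=0$ for all $c$ in an open interval, then $E[U\mid s]=0$.*

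**LEMMA C.2** *Consider a stable linear system satisfying B.1, with distinct nonzero eigenvalues, and let $\psi$ be polynomially bounded. Then $h$ is real analytic. If $E[\psi(z_d)\mid s_0]=0$ for all large $d$, then for every $\mu\neq0$,*

$$\sum_{\alpha:\ \lambda^\alpha=\mu}h_\alpha\Gamma_\alpha=0\quad\text{a.s.}$$

**LEMMA C.3** *Under B.1, for almost every stable $\Phi$, no $\Gamma_\alpha$ is almost surely zero.*

**LEMMA C.4** *Let $a_j>a_\infty>0$ and $a_j\to a_\infty$. For $0\le j\le\infty$, let $\chi_j$ be entire with $|\chi_j(s)|\le C_je^{R|s|}$, where $\sum_jC_j<\infty$. Put*

$$g(s)=\sum_{0\le j\le\infty}e^{-a_js^2}\chi_j(s).$$

*If $\int_{\mathbb R} e^{a^*s^2}|g(s)|\,ds<\infty$ for some $a^*>a_\infty$, then $\chi_\infty=0$.*

**Proof of Lemma C.1.** The moment is holomorphic in $c$ on a strip, so it vanishes for all real $c$. In the logistic case, differentiate it once in $c$. In both cases we find that the finite measure $E[U1\{s\in\cdot\}]$, convolved with a normal or logistic density, is zero. The Fourier transforms of these densities have no zeros, so the measure is zero. ∎

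**Proof of Lemma C.2.** Write $z_d=A^dz_0+\xi_d$, where $\xi_d$ is independent of $z_0$. The vector $\xi_p$ is an invertible linear function of $(u_1,\dots,u_p)$. Its density is therefore holomorphic and rapidly decreasing on a tube.

For $d\ge p$, both $\xi_d$ and $z_0$ are distributed as $\xi_p$ plus an independent vector whose moments are bounded uniformly in $d$. So for polynomially bounded $r$, the functions

$$r_d(x)=Er(x+\xi_d),\qquad r_\infty(x)=Er(x+z_0)=Er_d(x+A^dz_0)$$

are real analytic. Each of their derivatives is polynomially bounded, uniformly in $d\ge p$. In particular $h$ is analytic.

Choose $L$ with $\rho^L<|\mu|$, and take

$$r=\psi-\sum_{|\alpha|<L}h_\alpha\mathcal A_\alpha .$$

The derivatives of $r_\infty$ of order below $L$ vanish at zero. Thus $E\,\partial^\beta r_d(A^dz_0)=0$ for $|\beta|<L$, and Taylor's formula gives

$$|\partial^\beta r_d(0)|\le C\sum_{|\beta|<|\beta'|<L}|\partial^{\beta'}r_d(0)|\,\rho^{d(|\beta'|-|\beta|)}+C\rho^{d(L-|\beta|)}.$$

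Downward induction on $|\beta|$ yields $\partial^\beta r_d(0)=O(\rho^{d(L-|\beta|)})$. A further Taylor expansion gives

$$(12)\qquad E\big|E[r(z_d)\mid z_0]\big|=E|r_d(A^dz_0)|=O(\rho^{dL}).$$

Next, the polynomial $q(x)=E\mathcal A_\alpha(A^dx+\xi_d)$ satisfies

$$Eq(x+z_0)=E\mathcal A_\alpha(A^dx+z_d)=(\lambda^\alpha)^d\zeta(x)^\alpha .$$

Hence $q=(\lambda^\alpha)^d\mathcal A_\alpha$, and $E[\mathcal A_\alpha(z_d)\mid s_0]=(\lambda^\alpha)^d\Gamma_\alpha$. Together with (12) and the hypothesis, this gives

$$E\Big|\sum_{|\alpha|<L}h_\alpha(\lambda^\alpha)^d\,\Gamma_\alpha\Big|=O(\rho^{dL}).$$

Group the terms by the value of $\lambda^\alpha$, and invert the fixed Vandermonde matrix that arises from consecutive values of $d$. Each group is then $O(\rho^{dL})$ in mean. The group for $\mu$ contains every $\alpha$ with $\lambda^\alpha=\mu$, and equals $\mu^d\sum_{\lambda^\alpha=\mu}h_\alpha\Gamma_\alpha$. Since $|\mu|>\rho^L$, the sum is zero. ∎

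**Proof of Lemma C.3.** Fix $\alpha$ and a real stable $\Phi^0$ with distinct nonzero eigenvalues. On a small complex ball $\mathcal N$ about $\Phi^0$, choose $\lambda_i$ and $\zeta_i$ holomorphically. The row vector $l_i=\zeta_i\circ B$ is, up to scale, the unique nonzero solution of

$$(13)\qquad \lambda_i^p\,l_i=\sum_{j=1}^p\lambda_i^{p-j}\,l_i\Phi_j .$$

For a random vector $U$ with all moments, define its Wick powers by the formal series

$$\sum_\alpha{:}U^\alpha{:}\;\tau^\alpha/\alpha!=e^{\tau'U}/Ee^{\tau'U}.$$

Then $\mathcal A_\alpha(z_0)={:}\zeta(z_0)^\alpha{:}$, and ${:}U^\alpha{:}$ is homogeneous of degree $\alpha_i$ in $U_i$.

Let $\omega=\iota'Bu_0$. When every $U_i$ equals $\omega$, the Wick power is a real monic polynomial in $\omega$. It is not orthogonal to itself, so we can fix an integer $r\geq0$ with

$$(14)\qquad E[{:}(\omega,\dots,\omega)^\alpha{:}\;\omega^r]\ne0 .$$

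Define

$$U_i=\sum_{j\ge0}(\epsilon\lambda_i)^jl_iu_{-j},\qquad Y=\sum_{j\ge0}\epsilon^j\iota'A^jBu_{-j},\qquad M(\Phi,\epsilon)=E[{:}U^\alpha{:}\;Y^r].$$

For some $\delta>0$, the series converge in every $L_m$, locally uniformly on $\mathcal N\times\{|\epsilon|<1+\delta\}$. So $M$ is holomorphic there. For real $\Phi$ we have $M(\Phi,1)=E[\Gamma_\alpha s_0^r]$.

Suppose $M(\cdot,1)\equiv0$. Replacing each $\Phi_j$ by $\epsilon^j\Phi_j$ multiplies $\lambda_i$ by $\epsilon$ and $\iota'A^jB$ by $\epsilon^j$. By (13), it leaves $l_i$ unchanged up to scale. So $M$ vanishes near $(\Phi^0,1)$, and hence identically. At $\epsilon=0$ this gives

$$(15)\qquad E[{:}(l_1u_0,\dots,l_Nu_0)^\alpha{:}\;\omega^r]=0\qquad\text{for all }\Phi\in\mathcal N .$$

By (13), the $N$ rows $(\lambda_i^{p-1}l_i,\dots,\lambda_il_i,l_i)$ are left eigenvectors of the companion matrix with first block column $(\Phi_1',\dots,\Phi_p')'$. Their eigenvalues are distinct, so the rows are linearly independent. With the $\lambda_i$ held fixed, (13) can therefore be solved for $\Phi\in\mathcal N$ after any small perturbation of $(l_1,\dots,l_N)$.

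The left side of (15) is thus a polynomial in $(l_1,\dots,l_N)$ that vanishes on an open set, and so everywhere. Taking every $l_i=\iota'B$ contradicts (14).

Hence $M(\cdot,1)\not\equiv0$, and its real zeros have measure zero. Countably many such balls cover almost all stable $\Phi$, and there are countably many $\alpha$. ∎

**Proof of Lemma C.4.** The transform

$$\Lambda(\gamma)=\int e^{-\gamma s^2}|s|\,g(s)\,ds$$

is holomorphic on the half-plane $\operatorname{Re}\gamma>-a^*$. Write $\chi_j(s)=\sum_m\chi_{j,m}s^m$. Cauchy's estimates give $|\chi_{j,m}|\le C_j(eR/m)^m$. For $\gamma>0$, termwise integration yields

$$(16)\qquad \Lambda(\gamma)=\sum_{0\le j\le\infty}\Lambda_j\Big(\frac1{\gamma+a_j}\Big),\qquad \Lambda_j(w)=\sum_{m\ge0}m!\,\chi_{j,2m}\,w^{m+1}.$$

Each $\Lambda_j$ is entire, with $|\Lambda_j(w)|\le CC_j|w|e^{C|w|}$. So the series converges locally uniformly outside the compact countable set $\{-a_j:0\le j\le\infty\}$. The half-plane remains connected when this set is removed. Therefore (16) holds throughout what remains.

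Take any value $a\in(a_\infty,a^*)$ attained by the sequence $a_j$. It is attained finitely often, and $-a$ is an isolated point of the removed set. Near $-a$, both $\Lambda$ and the sum of all the other terms in (16) are holomorphic. The entire function $\sum_{j:a_j=a}\Lambda_j$ is therefore bounded at infinity. It vanishes at zero, so it is identically zero by Liouville's theorem.

Delete all these groups from (16). What is left is the term $j=\infty$ and finitely many terms with $a_j\ge a^*$. The point $-a_\infty$ is now isolated too, and the same argument gives $\Lambda_\infty=0$. Thus the even coefficients of $\chi_\infty$ vanish.

Replacing $|s|$ by $\operatorname{sgn}(s)$ in $\Lambda$ replaces $\chi_{j,2m}$ by $\chi_{j,2m+1}$ in (16). The odd coefficients therefore vanish as well. ∎
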